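# Optimal Exponents for Verifying Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifying linear properties of ReLU networks is NP-complete, but this says little about the exponent in the running time of the best verifier. We characterize that exponent under the Strong Exponential Time Hypothesis (SETH). For networks with $N$ nodes, verification takes time $\rho^N$ up to polynomial factors, and no smaller base is possible. Here $\rho$ is the growth rate of the maximal number of activation patterns. For one hidden layer the optimal base is exactly the golden ratio, and for unrestricted depth it lies between $1.618$ and $1.976$. At fixed depth, the upper and lower exponents match for each architecture separately, whatever its layer widths. For networks with few inputs, they match even when the property consists of an input box and a bound on one output.

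## 1 Introduction

Neural networks increasingly make decisions whose errors are costly, and so it matters how quickly their behavior can be checked. Katz et al. [1] studied this question for networks with ReLU activations and for properties given by linear constraints. They stated that the problem is NP-complete, with a proof later repaired in [2]. They also introduced the Reluplex decision procedure, which may split a query on $n$ ReLU nodes into $2^n$ cases.

NP-completeness does not tell us how much of this splitting is needed. Later work established hardness for shallow networks [2] and for narrow networks [4], and gave running time lower bounds with unspecified constants in the exponent [3]. These results do not distinguish a running time of $1.01^N$ from one of $2^N$.

There are two obstacles to an exact answer. First, the usual reductions spend several nodes on each variable and clause, and every constant factor lost in this way changes the base. Second, a tight reduction must use networks with almost as many activation patterns as possible, and such networks are not known in general. We address both obstacles by treating an arbitrary network as a gadget and making each of its patterns represent a different Boolean assignment.

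The resulting bounds sharpen the NP-completeness theorem of [1] in four ways. We (i) prove matching upper and SETH-based lower bounds on the base, for every bound on the depth and for unrestricted depth; (ii) prove matching exponents for every architecture of fixed depth; (iii) show that the optimal base is $(1+\sqrt5)/2$ for one hidden layer and never exceeds $1.976$; and (iv) show that, for networks with few inputs, box properties already attain the optimal base.

Section 2 fixes notation. Section 3 states the matching bounds, Section 4 estimates the base, and Section 5 treats box properties. Sections 6 and 7 discuss earlier work and open questions. The proofs appear in the appendix.

## 2 Background

**Neural Networks.** An *architecture* of depth $L\ge1$ is a tuple $A=(n_0,\dots,n_L)$ of positive integers, and its size is $|A|=n_0+\dots+n_L$. A network $G$ with this architecture maps an input $y_0=x\in\mathbb R^{n_0}$ to
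$$p_l=W_ly_{l-1}+b_l,\qquad y_l=\mathrm{ReLU}(p_l)\in\mathbb R^{n_l}\qquad(1\le l\le L).$$
Its outputs are affine functions of $y_L$, and all coefficients are rational. We write $|G|=|A|$. Outputs are not counted: our upper bounds allow any number of them, and our lower bounds use one.

As in [1], a *property* is a conjunction of linear constraints on the inputs and linear constraints on the outputs. A *query* asks whether a property is satisfiable on a network. The notation $O^*$ hides a polynomial in the bit length of the instance. Logarithms are to base 2.

**Activation Patterns.** The *pattern* of an input is the set of hidden nodes whose entry of $p_l$ is positive. Let $R(G)$ be the number of patterns of $G$, let $R(A)$ be its maximum over networks with architecture $A$, and let $r(A)=\log R(A)$. The number $R(A)$ is monotone in each width, and placing networks side by side multiplies their pattern counts.

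Put $d_l=\min(n_0,\dots,n_l)$ and $R(n_0)=1$. Once the pattern of the earlier layers is fixed, $p_l$ ranges over an affine space of dimension at most $d_l$. This gives the standard bound [5, 6]
$$R(n_0,\dots,n_l)\le R(n_0,\dots,n_{l-1})\sum_{i\le d_l}\binom{n_l}{i},\tag{1}$$
which is an equality for $l=1$.

An input is *regular* if no entry of any $p_l$ is zero, and a pattern is regular if it belongs to a regular input. Every architecture $A$ has a network with $R(A)$ regular patterns. To see this, take a network with $R(A)$ patterns and choose one input for each. Then lower the biases of layers $L,L-1,\dots,1$ in turn, each time by so little that the chosen inputs keep their patterns and no nonzero entry of a $p_l$ becomes zero.

**The Strong Exponential Time Hypothesis.** SETH [8] states that there is no $\varepsilon>0$ such that, for every $k$, satisfiability of $k$-CNF formulas with $v$ variables can be decided in time $O^*(2^{(1-\varepsilon)v})$.

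We also use the sparsification lemma [8, 9]. For all $k$ and $\varepsilon>0$ there is a $\Delta$ such that any $k$-CNF can be rewritten, in time $O^*(2^{\varepsilon v})$, as a disjunction of at most $2^{\varepsilon v}$ $k$-CNFs on the same variables, in each of which every variable occurs at most $\Delta$ times.

## 3 From Activation Patterns to Running Times

**The Upper Bound.** It is well known that a query on $G$ can be decided in time $O^*(R(G))$; see, e.g., [3]. Go through the hidden nodes layer by layer, and split each into the cases $p>0$ and $p\le0$. Every branch is a system of linear inequalities in $x$, so infeasible branches can be discarded by linear programming. Each remaining branch extends to a pattern. At a leaf the network is affine, and one more linear program decides the property.

**The Lower Bound.** For $L\in\{1,2,\dots,\infty\}$, define
$$\rho_L=\sup\{R(A)^{1/|A|}: A\text{ has depth at most }L\}.$$

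**Claim 1.** *Queries on networks of size $N$ and depth at most $L$ can be decided in time $O^*(\rho_L^N)$. If they can be decided in time $O^*(\beta^N)$ for some $\beta<\rho_L$, even for networks with one output, then there is an $\varepsilon>0$ such that satisfiability of arbitrary CNF formulas can be decided in time $O^*(2^{(1-\varepsilon)v})$. In particular, SETH is then false.*

Claim 1 concerns the worst architecture of each size. At fixed depth, the same conclusion holds for the others too. If $R(A)$ is polynomial in $|A|$, queries take polynomial time. Otherwise, $A$ can simulate formulas with almost $r(A)$ variables.

**Claim 2.** *Fix a finite depth $L$.*

*(i) For all $k$ and $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. Given an architecture $A$ of depth $L$ with $R(A)\ge|A|^c$, and a $k$-CNF $\psi$ with at most $(1-\varepsilon)r(A)$ variables and no repeated clauses, one can construct in time $R(A)^\varepsilon$ a query with architecture $A$ and one output that is satisfiable if and only if $\psi$ is.*

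*(ii) Let $A_1,A_2,\dots$ be architectures of depth $L$ such that $A_v$ is computable in time $2^{o(v)}$, $|A_v|=2^{o(v)}$ and $r(A_v)=(1+o(1))v$. Under SETH, queries on these architectures cannot be decided in time $O^*(R(A_v)^{1-\delta})$ for any $\delta>0$.*

The widths in Claim 2 may be proportional to the input dimension, much larger, or much smaller, and they may vary freely between layers.

Both claims rest on a *selection gadget*. A suitably weighted sum $g$ of the hidden values of any network is convex, and has a different affine piece for each regular pattern. We add one input $t$ and confine $(x,t)$ to a polyhedron that lies above the graph of $g$, touching it once in each chosen piece. The output constraint $g(x)\ge t$ then leaves only the points of contact. Any combination of such points in different copies of the gadget can be excluded by a linear inequality. Details appear in Sections I and II of the appendix.

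**Example.** Let $G$ have the hidden nodes $\mathrm{ReLU}(x)$ and $\mathrm{ReLU}(x-2)$, and let $g$ be their sum. Its affine pieces are $0$, $x$ and $2x-2$. Impose the constraints
$$t\ge\tfrac15|x+1|,\qquad t\ge x+\tfrac15|x-1|,\qquad t\ge2x-2+\tfrac15|x-3|,$$
each of which is a pair of linear inequalities. Together with $g(x)\ge t$, they leave exactly the points $(-1,0)$, $(1,1)$ and $(3,4)$. With a second copy $(x',t')$ there are nine combinations. The inequality $t+(t'-x')\ge1$ excludes only the one with $x=-1$ and $x'=1$.

## 4 Estimating the Optimal Base

Claim 1 turns a question about all algorithms into a counting question. Let $\beta_L$ be the root of $\beta(\beta-1)^L=1$ in $(1,2)$.

**Claim 3.** *We have $\rho_1=(1+\sqrt5)/2$, and $\rho_1\le\rho_L\le\beta_L$ for every finite $L$. Moreover, every architecture with $d$ inputs and $n$ hidden nodes satisfies*
$$R(A)\le(7/6)^d\cdot1.976^{\,n}.$$
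*Consequently, $\rho_\infty\le1.976$.*

For instance, $\rho_2\le1.755$ and $\rho_6\le1.899$. Since $\beta_L$ tends to 2, unrestricted depth needs a different argument. The values of a hidden layer lie in the nonnegative orthant, and the layer's pattern specifies a face of this orthant. An affine subspace of large codimension meets only an exponentially small fraction of the faces. This limits the joint patterns of consecutive layers (see Section III of the appendix).

## 5 Case Study: Box Properties and Few Inputs

The reductions of Section 3 use many input constraints. The queries evaluated in [1] are much simpler: their networks have 5 inputs and 300 ReLU nodes, and each input is restricted to a range. We call a query a *box query* if the network has a single output $y$, and the property consists of an interval for each input and the constraint $y\le0$.

Let $\kappa(\delta)$ be the supremum of $R(A)^{1/n}$ over all architectures that have at most $\delta n$ inputs, where $n$ is their number of hidden nodes. Let $\kappa=\inf_{\delta>0}\kappa(\delta)$.

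**Claim 4.** *We have $4^{1/3}\le\kappa\le1.976$. For every $\beta>\kappa$ there is a $\delta>0$ such that all queries with $n$ hidden nodes and at most $\delta n$ inputs can be decided in time $O^*(\beta^n)$. Under SETH, this is impossible for every $\beta<\kappa$ and every $\delta>0$, even for box queries.*

Here the formula must be stored in the weights, and we cannot afford a node for each clause. Instead, we couple the gadgets by small weights, so that the number of violated clauses appears among the leading digits of a single real number. Logarithmically many nodes suffice to read these digits (see Section IV of the appendix).

## 6 Related Work

In [2], Sälzer and Lange correct both directions of the NP-completeness proof of [1], and extend hardness to one hidden layer and one output. Their reduction spends three nodes on each variable and one on each clause. In contrast, Claims 1 and 3 give the optimal base for this class.

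Froese et al. [3] prove parameterized hardness in the input dimension $d$ and in the depth $L$. Under the Exponential Time Hypothesis, they obtain lower bounds $n^{\Omega(d)}$ for fixed $L$ and $n^{\Omega(L)}$ for fixed $d$, and conclude that enumeration is essentially optimal. This is the closest work to ours. Under a stronger hypothesis, Claim 2 determines the leading constant in the exponent at fixed depth. It also covers widths comparable to $d$, where constant factors in the width change that leading constant.

Bournez et al. [4] prove NP-completeness for one input and width four. Their result is complementary to ours, since Claim 2 does not address constant width with growing depth.

Activation patterns are counted in [5, 6, 7], and the bound $\kappa\ge4^{1/3}$ is due to Serra et al. [5]. For layers of even width $w$ and at least $w/2$ inputs, their upper bound is at least $\binom{w}{w/2}^L$, so it gives no base below 2. Our count of faces adapts McMullen's proof of the upper bound theorem [11].

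Several other ingredients have precedents. Grouping Boolean variables into blocks is standard in reductions from SETH [13], and points in convex position serve as labels in [14]. The convex function $g$ is related to the decomposition of a network into a difference of convex functions [15]. The folding networks come from [7], and the clause-shortening step comes from [10]. Packing many Boolean tests into a few numbers appears in [16]; our version uses Kronecker substitution.

## 7 Conclusion and Next Steps

Under SETH, the best base for verifying ReLU networks equals the growth rate of their number of activation patterns. It is the golden ratio for one hidden layer, and it stays below 2 at every depth.

We have not determined the numerical values of $\rho_L$ for $L\ge2$, or of $\kappa$. By Claims 1 and 4, any improvement in the pattern counts immediately improves either the algorithmic bound or the hardness bound. Two further questions remain: the optimal base for box queries when a constant fraction of the nodes are inputs, and the optimal exponent at constant width.

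# Appendix: Supplementary Material

## I Every Regular Pattern Can Encode an Assignment

When assembling gadgets, we allow the last layers of a network to be empty.

Given a network $G$, let $M\ge1$ bound the absolute column sums of its weight matrices. Put
$$\omega_l=(3M)^{L-l},\qquad g(x)=\sum_{l=1}^L\omega_l\,\mathbf 1^Ty_l(x).$$
For a set $S$ of hidden nodes, replace each ReLU in $S$ by the identity and every other ReLU by zero. This turns $y_l$ into an affine map $y_l^S$, and $g$ into an affine function $\ell_S$.

**Lemma 1.** *If $x$ has pattern $S$, then $g(x)=\ell_S(x)$. If $x$ is regular and has another pattern, then $g(x)>\ell_S(x)$.*

*Proof.* The first statement is immediate. For the second, let $D_l$ be the diagonal indicator matrix of $S$ in layer $l$, and let $z_l=y_l-D_lp_l$. Each $z_l$ is nonnegative, and at least one is nonzero. Also,
$$y_l-y_l^S=z_l+D_lW_l(y_{l-1}-y_{l-1}^S),\qquad y_0-y_0^S=0.$$
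After this recurrence is unrolled, the contribution of $z_i$ to layer $l>i$ has $\ell_1$-norm at most $M^{l-i}\|z_i\|_1$. Hence
$$g(x)-\ell_S(x)\ge\sum_i\omega_i\|z_i\|_1\left(1-\tfrac13-\tfrac19-\cdots\right)>0.\qquad\square$$

**Lemma 2.** *Let $G$ have architecture $(n_0,\dots,n_L)$ and at least $2^b$ regular patterns, where $b\ge1$. Let $\psi$ be a $k$-CNF with at most $mb$ variables. One can construct a query with one output and architecture*
$$(mn_0+m,\;mn_1+1,\;\dots,\;mn_L+1)$$
*that is satisfiable if and only if $\psi$ is. The time needed is $R(G)^{k+2}$ times a fixed polynomial in $m$ and the bit lengths of $G$ and $\psi$.*

*Proof.* We first build the selection gadget. List the patterns of $G$ as in Section 3. By linear programming, find regular inputs $x_s$ of polynomial bit length, indexed by *labels* $s\in\{0,1\}^b$, whose patterns $S_s$ are distinct. Define
$$\gamma=\min_{s}\ \min_{S\ne S_s}\big(g(x_s)-\ell_S(x_s)\big),\qquad \eta=\frac{\gamma}{1+\max_{s,s'}\|x_s-x_{s'}\|_\infty},$$
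where $S$ ranges over the patterns of $G$. By Lemma 1, $\gamma>0$.

Introduce an input $t$. For each pattern $S$ of $G$, require
$$t\ge\ell_S(x)+\eta\|x-x_s\|_\infty\ \text{ if }S=S_s,\qquad t\ge\ell_S(x)+\gamma\ \text{ if $S$ has no label}.\tag{2}$$
A constraint of the first kind consists of $2n_0$ linear inequalities. Each point $(x_s,g(x_s))$ satisfies (2), by the choice of $\gamma$ and $\eta$. Conversely, suppose that $(x,t)$ satisfies (2). The constraint for the pattern of $x$ shows that $t\ge g(x)$, with equality only if $x$ is one of the $x_s$.

Next, take $m$ copies of $G$, with inputs $(x^i,t_i)$ subject to (2). Let $T=m\max_sg(x_s)$, and also require $\sum_it_i\le T$. Add the nodes
$$c_1=\mathrm{ReLU}\Big(T-\sum_it_i\Big),\qquad c_{l+1}=\mathrm{ReLU}\Big(c_l+\omega_l\sum_i\mathbf 1^Ty_l^i\Big).$$
All arguments of these ReLUs are nonnegative. We place $c_l$ in layer $l$ for $l\le L$, and use the argument of $c_{L+1}$ as the output. The output therefore equals $T+\sum_i(g(x^i)-t_i)$, and we require it to be at least $T$. The feasible inputs are now exactly those in which every copy selects a point $(x_s,g(x_s))$.

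Finally, divide the variables of $\psi$ into $m$ blocks of at most $b$ variables, and read the label of copy $i$ as an assignment to block $i$. A clause meets blocks $i_1,\dots,i_q$ with $q\le k$. For every tuple of labels $s_1,\dots,s_q$ that falsifies it, add the input constraint
$$\sum_{j=1}^q\Big(t_{i_j}-\ell_{S_{s_j}}(x^{i_j})\Big)\ge\gamma.$$
The $j$-th summand is zero if copy $i_j$ selects $s_j$, and is at least $\gamma$ otherwise. Thus the constraint excludes exactly this tuple. There are at most $R(G)^k$ tuples per clause, which gives the time bound. $\square$

*Proof of Claim 1.* The upper bound follows from Section 3 and the definition of $\rho_L$.

For the lower bound, we may assume $1<\beta<\rho_L$. Fix a network $G$ of depth at most $L$ with more than $\beta^{|G|}$ regular patterns. After replacing it by sufficiently many parallel copies, we may assume that it has at least $2^b$ regular patterns for an integer $b$ with
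$$\theta:=\frac{(|G|+1)\log\beta}{b}<1.$$

Consider a CNF with $v$ variables, in which no clause repeats a variable. Let $k=\lceil\delta v\rceil$ for a small constant $\delta>0$. While some clause has more than $k$ literals, branch: either shorten it to its first $k$ literals, or set these literals to false. On any path, the first option is used at most once per clause, and the second at most $1/\delta$ times. We obtain polynomially many $k$-CNFs, and the original formula is satisfiable if and only if one of them is.

Apply Lemma 2 to each, with $m=\lceil v/b\rceil$. The networks have size $m(|G|+1)+O(1)$. The construction time and the query length are $O^*(2^{O(\delta v)})$, where the constant in the exponent depends only on $G$. The assumed verifier thus decides the formula in time $O^*(2^{(\theta+O(\delta))v})$. For small $\delta$, the coefficient of $v$ is less than 1. $\square$

## II The Exponents Match for Every Architecture

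We show that any architecture can be divided into $m$ equal parts at little cost in $r(A)$.

A *channel* is a network with one input and $w_l\ge1$ nodes in each layer $l$ that it reaches. Layer $l$ receives a value $z$, computes $\mathrm{ReLU}(w_lz-i)$ for $0\le i<w_l$, and passes on
$$\mathrm{ReLU}(w_lz)+2\sum_{i=1}^{w_l-1}(-1)^i\,\mathrm{ReLU}(w_lz-i).$$
This maps each interval $(i/w_l,(i+1)/w_l)$ onto $(0,1)$. A channel therefore has at least $\prod_lw_l$ regular patterns.

**Lemma 3.** *Fix $L$, $m$ and a rational $\varepsilon\in(0,1/4)$. There is a constant $c_0$ such that, given $A=(n_0,\dots,n_L)$ with $\min(n_0,n_1)\ge c_0$, one can construct in time $|A|^{O(1)}$ a network $G$ with the following properties:*

*(i) its widths $n_l'$ satisfy $mn_0'+m\le n_0$ and $mn_l'+1\le n_l$ for $l\ge1$; and*

*(ii) its number $R'$ of regular patterns satisfies $m\log R'\ge(1-(3L+4)\varepsilon)\,r(A)-c_0\log|A|$.*

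*Proof.* We may assume $n_0\le n_1$, since with $n_1$ inputs the vector $p_1$ can already take every value. Put $D=n_0=d_1$ and $d_{L+1}=0$. The first layer alone gives $r(A)\ge D$.

Let $j\ge1$ be the least index with $d_{j+1}\le\varepsilon d_j$. Then $d_l\ge\varepsilon^LD$ for $l\le j$. Put $K=2^{\lceil\varepsilon^{-L-1}\rceil}$. Suppose that $n_l>KD$ for some $l\le j$. Then $d_l$ channels, each with $K$ nodes in layer $l$ and one node in each earlier layer, show that $r(A)\ge d_l\log K\ge D/\varepsilon$. In this case we reset $j$ to 0. Whether or not $j$ is reset,
$$d_{j+1}\le\varepsilon\,r(A).\tag{3}$$
Let $P=(n_0,\dots,n_j)$. The network $G$ has two parallel parts.

The first part accounts for the layers after $j$. For $j<l\le L$, put
$$w_l=\lfloor n_l/d_l\rfloor,\qquad h_l=\max(0,\lfloor d_l/m\rfloor-1).$$
The $h_l$ are nonincreasing. If $j<L$, take $h_{j+1}$ channels, of which exactly $h_l$ reach layer $l$. Each has one node in layers $1,\dots,j$, and $w_l$ nodes in each later layer $l$ that it reaches. Then $mh_lw_l\le n_l-1$ and $mh_l\ge d_l-2m$.

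Since $\sum_{i\le d_l}\binom{n_l}i\le(3n_l/d_l)^{d_l}\le(8w_l)^{d_l}$, inequality (1) gives
$$r(A)\le r(P)+\sum_{l>j}d_l\log w_l+3Ld_{j+1}.$$
By (3), the contribution of the channels to $m\log R'$ is at least
$$r(A)-r(P)-3L\varepsilon\,r(A)-2mL\log|A|.\tag{4}$$
If $j=0$, then $r(P)=0$ and $mh_1+m\le n_0$, and we are done.

For $j\ge1$, the second part accounts for $P$. Let $u=\lfloor\varepsilon d_j\rfloor$, which is at least $m$ when $c_0$ is large, and let $a=(\lceil n_l/u\rceil)_{0\le l\le j}$. Then $P\le ua\le(1+\varepsilon)P$ in each coordinate. Because $n_l\le KD$ and $u\ge\varepsilon^{L+1}D/2$, the architecture $a$ belongs to a finite set that is independent of $A$.

For each $a$ in this set, let $f(a)=\sup_{t\in\mathbb N,\,t\ge1}r(ta)/t$, which is at most $|a|$. Fix an integer $t_a$ and a network $H_a$ with architecture $t_aa$ and at least $2^{(1-\varepsilon)t_af(a)}$ regular patterns. These finitely many networks are built into the algorithm.

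Add $\lfloor(1-3\varepsilon)u/(mt_a)\rfloor$ copies of $H_a$ to $G$. For $0\le l\le j$, we get
$$mn_l'\le(1-3\varepsilon)(1+\varepsilon)n_l+d_{j+1}\le(1-\varepsilon)n_l\le n_l-m,$$
which proves (i). Since $r(P)\le r(ua)\le uf(a)$, the copies contribute at least $(1-4\varepsilon)r(P)-O(1)$ to $m\log R'$. Adding (4) and using $r(P)\le r(A)$ proves (ii). $\square$

*Proof of Claim 2.* For (i), we may take $\varepsilon$ rational. Apply Lemma 3 with $m=\lceil2(k+2)/\varepsilon\rceil$ and with $\varepsilon/(6L+8)$ in place of $\varepsilon$. Its hypothesis holds for large $c$, because (1) gives $r(A)\le Ld_1\log|A|$ and hence $d_1\ge c/L$.

For $b=\lfloor\log R'\rfloor$ and large $c$,
$$mb\ge(1-\varepsilon/2)r(A)-c_0\log|A|-m\ge(1-\varepsilon)r(A).$$
Lemma 2 therefore applies to $\psi$. Its network fits inside $A$, and we fill the remaining positions with disconnected nodes.

Since $m$ copies of $G$ fit inside $A$, we have $R(G)\le R(A)^{1/m}$. The formula has at most $|A|$ variables, and so has length $|A|^{O(k)}$. The total time is $R(A)^{\varepsilon/2}|A|^{O(1)}$, which is at most $R(A)^\varepsilon$ for large $c$.

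For (ii), suppose that a verifier runs in time $R(A)^{1-\delta}$ times the $C$-th power of the query length, where $0<\delta<1$ and $C\ge1$. Choose $\varepsilon\in(0,1/2)$ with $(1+3\varepsilon)(1-\delta+C\varepsilon)<1$. Given a $k$-CNF with $v$ variables, apply (i) with $A=A_{\lceil(1+3\varepsilon)v\rceil}$. The hypotheses hold for all large $v$. The formula is decided in time
$$2^{((1+3\varepsilon)(1-\delta+C\varepsilon)+o(1))v}.$$
As $\varepsilon$ does not depend on $k$, this contradicts SETH. $\square$

## III The Optimal Base Is Smaller Than Two

Let $\alpha=9/4$ and $\zeta=36/49$, so that $\alpha\zeta=(1-2/\alpha^2)^{-1}$. Consider a polyhedron $Q=\{y\in\mathbb R^a:y\ge0,\ My=q\}$ given by $h$ equations. We call it *nondegenerate* if, for every $y\in Q$, the columns of $M$ in the support of $y$ span $\mathbb R^h$. The supports of the points of $Q$ correspond bijectively to its nonempty faces.

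**Lemma 4.** *A nondegenerate $Q$ has at most $\alpha^a\zeta^h$ nonempty faces.*

*Proof.* The cases $Q=\emptyset$ and $h=0$ are immediate. Otherwise, $Q$ is a pointed simple polyhedron of dimension $e=a-h$. Each vertex has $e$ zero coordinates and $e$ edges, possibly unbounded, and any $u$ of these edges span a unique face of dimension $u$.

Choose a linear objective that takes distinct values on the vertices and is positive on all nonzero recession directions. Let $g_i(Q)$ count the vertices with exactly $i$ decreasing edges. Each face has a unique lowest vertex, which is its only vertex at which all of its edges increase. The number of $u$-dimensional faces is therefore $\sum_ig_i\binom{e-i}u$. This system is triangular, so the $g_i$ do not depend on the objective. Moreover, $g_0=1$, and the total number of faces is $\sum_ig_i2^{e-i}$.

Each nonempty $F_j=Q\cap\{y_j=0\}$ is again nondegenerate. Adding a large multiple of $y_j$ to the objective makes every edge that leaves $F_j$ increasing, and so $g_i(F_j)\le g_i(Q)$. A vertex lies in $e$ of the $F_j$, each of which omits a different one of its edges. Thus, for $i<e$,
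$$(e-i)g_i+(i+1)g_{i+1}=\sum_jg_i(F_j)\le a\,g_i.$$
By induction, $g_i\le c_i:=\binom{h-1+i}{i}$.

Now choose an objective $w$ with positive coefficients. Add a variable $y_0\ge0$ and the equation $w^Ty+y_0=K$, where $K$ exceeds the objective value of every vertex. The resulting polytope is nondegenerate: otherwise $w^Ty$ would be constantly $K$ on a face of $Q$, and every face contains a vertex. A small perturbation of $-w$ reverses all edges at the old vertices. The previous bound, applied with $h+1$ equations, gives
$$g_{e-u}(Q)\le\binom{h+u}u=c_0+\dots+c_u.$$

Use the first bound for $i\le e/2$ and the second for $u<e/2$. The number of faces is then at most
$$\sum_{i\le e/2}c_i2^iB(e-2i),\qquad\text{where } B(f)=2^f+2^{\lceil f/2\rceil}-1.$$
We have $B(0)=1$, $B(3)=11<\alpha^3$ and $B(f+2)\le5B(f)\le\alpha^2B(f)$. Hence $B(f)\le\alpha^f$ for all $f\ne1$.

If $e-2i=1$, then $B(1)=\alpha+3/4$. The excess $\frac34c_i2^i$ is at most $c_{i+1}2^{i+1}\alpha^{-1}$, which is the next term of the series below. The number of faces is therefore at most
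$$\sum_{i\ge0}c_i2^i\alpha^{e-2i}=\alpha^e(1-2/\alpha^2)^{-h}=\alpha^a\zeta^h.\qquad\square$$

**Lemma 5.** *Two consecutive hidden layers, of widths $a$ and $a'$, have at most $\alpha^a(1+\zeta)^{a'}$ joint patterns.*

*Proof.* A joint pattern consists of the support $S$ of a vector $y\ge0$ and the set of positive coordinates of $Wy+b$. Choose one such $y$ for each joint pattern. By slightly lowering $b$ and then perturbing $(W,b)$, we can keep these patterns while ensuring that no coordinate of $Wy+b$ vanishes at a chosen $y$, and that every square submatrix of $[W\ b]$ is nonsingular. All the polyhedra
$$Q_H=\{y\ge0:(Wy+b)_j=0\text{ for }j\in H\}$$
are then nondegenerate.

A family of sets *shatters* $H$ if its intersections with $H$ include all subsets of $H$. Pajor's lemma [12] states that a family of subsets of a finite set shatters at least as many sets as it has members.

Fix $S$, and apply this to the second-layer patterns that occur with $S$. If they shatter $H$, then the convex set $\{(Wy+b)_H:y\ge0,\ \mathrm{supp}\,y=S\}$ meets every open orthant of $\mathbb R^H$. It lies in no closed halfspace through the origin, and so it contains the origin. Thus $S$ is the support of a point of $Q_H$.

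Summing over $S$ and applying Lemma 4, the number of joint patterns is at most $\sum_H\alpha^a\zeta^{|H|}=\alpha^a(1+\zeta)^{a'}$. $\square$

*Proof of Claim 3.* For $0<z\le1$,
$$\sum_{i\le d}\binom wi\le z^{-d}(1+z)^w.\tag{5}$$
Taking $z=\beta_L-1$ and using (1) gives $R(A)\le z^{-Ld}\beta_L^{\,n}=\beta_L^{\,d+n}$ for depth at most $L$. Hence $\rho_L\le\beta_L$.

The sum $\sum_d\binom{N-d}d$ is the $(N+1)$-st Fibonacci number, and $R(d,N-d)\ge\binom{N-d}d$. Taking the largest summand shows that $\rho_1\ge(1+\sqrt5)/2=\beta_1$.

For arbitrary depth, group the hidden layers in two ways: as $\{1\},\{2,3\},\dots$ and as $\{1,2\},\{3,4\},\dots$. Each grouping bounds $R(A)$ by the product of the pattern counts of its groups. Together, the groupings contain every consecutive pair once, the first layer alone once, and the last layer alone once.

Bound the pairs by Lemma 5, the first layer by (5) with $z=\zeta$, and the last layer by $\alpha^{n_L}$. Multiplying the two products gives
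$$R(A)^2\le\zeta^{-d}\big(\alpha(1+\zeta)\big)^n=(49/36)^d\,(765/196)^n.$$
Since $765/196<1.976^2$, the claim follows. $\square$

## IV Box Properties Attain the Optimal Base

We first replace the selection gadget by one that needs only a few equations. Collect all hidden values of $G$ in one vector $y$, so that $y=\mathrm{ReLU}(p)$ with $p=Vx+Wy+b$ and $W$ strictly lower triangular.

**Lemma 6.** *Let $G$ have $d$ inputs, $n$ hidden nodes and $R$ regular patterns. There are a set $\Sigma$ with $|\Sigma|\ge R/\binom{2n+2d}d$, a system*
$$y=\mathrm{ReLU}(Vx+Wy+b'+\sigma u),\qquad E(x,y)=q,\tag{6}$$
*an affine function $\xi(x,y,\sigma)$ and a number $\sigma_0>0$, all with rational data, such that:*

*(i) $E(x,y)=q$ consists of $d$ linear equations, each involving only one layer;*

*(ii) for $|\sigma|\le\sigma_0$, the solutions of (6) are indexed by $\Sigma$ and depend affinely on $\sigma$; and*

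*(iii) on solution $s$ we have $\xi=a_s+\lambda_s\sigma$, where all $a_s$ and $\lambda_s$ are nonzero and the $\lambda_s$ are distinct.*

*Proof.* Choose rationals $K,\eta>0$ so that each regular pattern has an input in $[-K,K]^d$ at which all $|p_j|\ge\eta$. For each such pattern, these inputs form a polytope. A vertex of this polytope is determined by $d$ of the $2n+2d$ equations $p_j=\pm\eta$ and $x_i=\pm K$. At least $R/\binom{2n+2d}d$ patterns share the same $d$ equations, which we write as $E(x,y)=q$. For each of these patterns $S$, with diagonal indicator matrix $D_S$, the square system
$$y=D_S(Vx+Wy+b),\qquad E(x,y)=q\tag{7}$$
is nonsingular, and its solution is regular with pattern $S$.

Now regard $(b,q)$ as parameters, keep $E$ fixed, and consider an arbitrary set $S$ of hidden nodes. If (7) is singular, eliminating $y$ leaves a singular $d\times d$ system, which is solvable only for parameters in a proper subspace. If (7) is nonsingular, the value of each $p_j$ at its solution is a linear function of the parameters. This function is nonzero: choose $b$ so that $p_j\ne0$ at $x=0$, and then choose $q$ so that $x=0$ solves (7).

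Move the parameters slightly to a rational point $(b',q)$ outside these finitely many proper subspaces. Let $\Sigma$ consist of all $S$ for which (7) is nonsingular and its solution has pattern $S$. It contains the patterns found above, and it is constant in a neighborhood of $(b',q)$. Every solution of (6) solves (7), with bias $b'+\sigma u$, for its own pattern. This proves (ii) for any $u$ and sufficiently small $\sigma_0$.

The derivative of solution $S$ with respect to $\sigma$ is $T_Su$ for a linear map $T_S$. If $j\in S\setminus S'$, then $T_{S'}$ annihilates the $j$-th unit vector and $T_S$ does not. The maps $T_S$ are therefore distinct. Choose a rational $u$ for which the vectors $T_Su$ are distinct, and a rational linear function of $(x,y)$ that takes distinct values on them. Adding a suitable constant and a suitable multiple of $\sigma$ gives (iii). $\square$

The next lemma couples many copies of this gadget. Implied constants may depend on all the fixed data.

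**Lemma 7.** *Fix $k$, $\Delta$, and data $\Sigma,a_s,\lambda_s,\sigma_0$ as in Lemma 6, with $|\Sigma|\ge2$. Suppose we are given constraints on variables $s_1,\dots,s_m\in\Sigma$, where $m\ge2$, each constraint involves between 1 and $k$ variables, and each variable occurs in at most $\Delta$ constraints.*

*In polynomial time one can compute a matrix $C$, a vector $c$ and an integer $U>0$ such that, for every assignment, the system*
$$\xi_i=a_{s_i}+\lambda_{s_i}(C\xi)_i\qquad(1\le i\le m)\tag{8}$$
*has a unique solution. This solution satisfies $\|C\xi\|_\infty\le\sigma_0$ and $|c^T\xi|\le m^{O(1)}$. The assignment satisfies all constraints if and only if $\mathrm{dist}(c^T\xi,\mathbb Z)\le1/(4U)$.*

*Proof.* Let $Q$ be a common denominator of all $a_s$ and $\lambda_s$. Greedily color the constraints with $k\Delta$ colors, so that constraints of the same color share no variable. For each color $\chi$ and each $j\le k$, introduce indeterminates $u_{\chi j}$ and $t_{\chi j}$.

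Start with $C=0$. For each constraint $F$ of color $\chi$, on the distinct variables $i_1,\dots,i_r$, add $Qu_{\chi j}$ to entry $(i_j,i_j)$ for $j\le r$, and add $Qt_{\chi j}$ to entry $(i_{j+1},i_j)$ for $j<r$. With $\Lambda=\mathrm{diag}(\lambda_{s_i})$ and $a=(a_{s_i})$, the formal solution of (8) is
$$\xi=\sum_{j\ge0}(\Lambda C)^ja.$$
Its coefficients lie in $\frac1Q\mathbb Z$, and $\xi_i$ is a sum over walks that end at $i$.

For $e\in\{0,\dots,|\Sigma|-1\}^r$, consider the coefficient in $\xi_{i_r}$ of the monomial
$$\mu_{F,e}=\prod_{j<r}t_{\chi j}\prod_{j\le r}u_{\chi j}^{e_j}.$$
A contributing walk uses only color $\chi$, and so stays inside $F$. There is exactly one such walk: it visits $i_1,\dots,i_r$ in order, looping $e_j$ times at $i_j$. The coefficient is thus
$$a_{s_{i_1}}\prod_{j=2}^r(Q\lambda_{s_{i_j}})\prod_{j=1}^r(Q\lambda_{s_{i_j}})^{e_j}.$$
The first two factors never vanish, and the $\lambda_s$ are distinct. By the Vandermonde determinant, these coefficients form a basis of the functions on $\Sigma^r$ as $e$ varies. Hence the indicator that $F$ is violated is a linear combination of them, with rational weights $w_{F,e}$. Only finitely many weights can occur; let $Q'$ be a common denominator.

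We now pass to a single indeterminate $\tau$. Every $\mu_{F,e}$ has degree less than $B=k|\Sigma|$. Number the indeterminates $0,\dots,h-1$, and replace number $\nu$ by $\tau^{B^h+B^\nu}$. A monomial of degree less than $B$ receives an exponent below $B^{h+1}$, whose base-$B$ digits determine the monomial. All other monomials receive exponents of at least $B^{h+1}$. Thus $\mu_{F,e}$ receives an exponent $J(F,e)=O(1)$ that it shares with no other monomial.

Writing $i(F)$ for the last variable of $F$, define
$$z(\tau)=\sum_{F,e}w_{F,e}\,\tau^{-J(F,e)}\,\xi_{i(F)}(\tau)=\sum_jz_j\tau^j.$$
Every $z_j$ lies in $\frac1{QQ'}\mathbb Z$. The constant term $z_0$ is the number of violated constraints, which is at most $\Delta m$.

Each row of $C$ contains at most $2\Delta$ terms, none of them constant. So there is a rational constant $\tau_0\in(0,1)$ with
$$\max_s|\lambda_s|\cdot\|C(\tau_0)\|_\infty\le\tfrac12,\qquad 2\max_s|a_s|\cdot\|C(\tau_0)\|_\infty\le\sigma_0.$$
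The coefficients of $C$ are nonnegative. For $0<\tau\le\tau_0$, the series therefore converges to the unique solution of (8), and the absolute values of the terms of each $\xi_i$ sum to at most $2\max_s|a_s|$. This gives $\|C\xi\|_\infty\le\sigma_0$. It also gives $\sum_j|z_j|\tau_0^j\le\Gamma m$ for an integer constant $\Gamma\ge1$.

Choose an integer $U=O(m)$ larger than both $\Delta m$ and $4\Gamma m/\tau_0$, and set $\tau=1/(QQ'U)$. Each term of $z$ with $j<0$ is then an integer multiple of $U$. The terms with $j>0$ have total absolute value at most $(\tau/\tau_0)\Gamma m\le1/4$.

Let $c$ be the coefficient vector of $z/U$ as a linear form in $\xi$. It does not depend on the assignment, and $\|c\|_1\le m^{O(1)}$. Modulo 1, the number $c^T\xi$ is within $1/(4U)$ of $z_0/U$. Its distance to $\mathbb Z$ is thus at most $1/(4U)$ if $z_0=0$, and at least $3/(4U)$ otherwise. $\square$

*Proof of Claim 4.* The algorithm is that of Section 3, and $\kappa\le1.976$ follows from Claim 3. For the lower estimate on $\kappa$, the function
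$$24-12\,\mathrm{ReLU}(x-1)+9\,\mathrm{ReLU}(x-2)-6\,\mathrm{ReLU}(4-x)$$
maps each of $(0,1)$, $(1,2)$, $(2,4)$ and $(4,6)$ onto $(0,6)$. Its $L$-fold composition has one input, $3L$ hidden nodes and at least $4^L$ patterns.

For the hardness statement, fix $\delta>0$ and $1<\beta<\beta'<\kappa$, and let $0<\theta\le\min(1,\delta/2)$. Choose a network $G$ with $n$ hidden nodes, $d\le\theta n$ inputs and at least $(\beta')^n$ regular patterns. By taking parallel copies, we may also assume that its depth $L$ is at most $\theta n$.

Apply Lemma 6. Since $\binom{2n+2d}d\le(12/\theta)^{\theta n}$, the integer $h=\lfloor\log|\Sigma|\rfloor$ satisfies
$$h\ge n\big(\log\beta'-\theta\log(12/\theta)-\theta\big).$$
For sufficiently small $\theta$, there is therefore an $\varepsilon>0$ with
$$(1+14\theta)\,n\log\beta\le(1-\varepsilon)h.\tag{9}$$
None of these choices depends on the clause width $k$.

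Consider a $k$-CNF with $v$ variables, each occurring a bounded number of times. Divide its variables into $m=\lceil v/h\rceil$ blocks, and fix a surjection from $\Sigma$ onto $\{0,1\}^h$. The clauses become constraints as in Lemma 7, which supplies $C$, $c$ and $U$.

Take $m$ copies of the network in (6), with inputs $(x^i,\sigma_i)$, and put $\xi_i=\xi(x^i,y^i,\sigma_i)$. Restrict $\sigma_i$ to $[-\sigma_0,\sigma_0]$, and restrict $x^i$ to a fixed box containing all solutions from Lemma 6. The output is
$$y=\sum_i\|E(x^i,y^i)-q\|_1+\sum_i|\sigma_i-(C\xi)_i|+\mathrm{ReLU}\Big(D(c^T\xi)-\frac1{4U}\Big).$$

Here $D$ is a *folding gadget*. Choose $J=O(\log m)$ so that $2^J$ exceeds the bound on $|c^T\xi|$ in Lemma 7. The gadget first replaces $z$ by $|z|$. Then, for $j=J,\dots,0$, it replaces $z$ by $2^{j-1}-|z-2^{j-1}|$. Step $j$ maps $[0,2^j]$ onto $[0,2^{j-1}]$ and preserves the distance to $\mathbb Z$. Hence $D(z)=\mathrm{dist}(z,\mathbb Z)$ for $|z|\le2^J$.

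Suppose that $y\le0$. Then all three terms vanish. By the first, each copy is at a solution $s_i\in\Sigma$ of (6). By the second, $\xi$ solves (8). By the third and Lemma 7, the formula is satisfied. Conversely, given a satisfying assignment, choose corresponding $s_i\in\Sigma$, solve (8), put $\sigma=C\xi$, and take the solutions of (6) indexed by the $s_i$. These inputs lie in the box and give $y=0$.

It remains to count nodes. A signed value is carried through a layer by its positive and negative parts, and an absolute value also costs two nodes. In each of the layers $1,\dots,L+1$, a copy uses two nodes for $\sigma_i$, two for a partial sum of $\xi_i$, and one for a partial sum of its nonnegative residuals. Each of its $d$ equations costs two nodes, placed just after the layer that the equation involves. Layer $L+2$ uses two further nodes per copy for $|\sigma_i-(C\xi)_i|$. Each copy thus needs at most
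$$n+2d+5(L+1)+2\le(1+14\theta)n$$
hidden nodes. The folding gadget, with the other terms carried alongside it, needs $O(\log m)$ more. There are $m(d+1)\le\delta mn$ inputs and at least $mn$ hidden nodes, so the network has few enough inputs.

By (9), an $O^*(\beta^{n'})$ verifier for such box queries with $n'$ hidden nodes would decide the formula in time $O^*(2^{(1-\varepsilon)v})$. Applying the sparsification lemma with $\varepsilon/2$, we could then decide $k$-SAT in time $O^*(2^{(1-\varepsilon/2)v})$ for every $k$. This contradicts SETH. $\square$
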